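# The Zero Set of the Scale-Consistency Loss: A Classification by Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Scale-consistent learning trains a neural operator to agree with itself on rescaled sub-domains. Li et al. showed that this constraint recovers the Darcy solution operator if the model is already exact on nearly constant coefficients. We ask what the constraint determines by itself. For a constant medium on the $d$-dimensional cube, we find all bounded linear operators that match continuous boundary data, commute with reflections, and have zero loss. We assume neither a differential equation nor a maximum principle. These operators are exactly the Dirichlet solvers of the equations $\sum_B c_B\prod_{j\in B}\partial_j^2u=0$, where $B$ runs over the bases of a loopless matroid on the coordinates and the positive weights $c_B$ satisfy explicit binomial relations. The zero set has one connected component for each loopless matroid, so the number of components is doubly exponential in $d$. Exactly $d$ of its points have the full symmetry of the cube. One of them solves the Laplace equation, and the other $d-1$ are spurious global minimizers.

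## 1 Introduction

**Learning PDEs without labels.** A neural operator [2] approximates a solution map, for example the map $(a,g)\mapsto u$ of the Darcy problem $\nabla\cdot(a\nabla u)=0$, $u|_{\partial\Omega}=g$, on $\Omega=[0,1]^d$. To reduce the need for solved examples, Li et al. [1] penalize the failure of the identity

$$\mathcal T_{\lambda,b}\Psi(a,g)=\Psi\big(\mathcal T_{\lambda,b}a,\ \mathcal T_{\lambda,b}\Psi(a,g)|_{\partial\Omega}\big),\qquad (\mathcal T_{\lambda,b}u)(x)=u(\lambda x+b).\tag{1}$$

They also combine this loss with reflection and rotation augmentation.

**What does the loss alone determine?** Identity (1) mentions no equation. The recovery theorem of [1] supplies one, by assuming that $\Psi$ is exact for all boundary data whenever $a$ is nearly constant. To see what this assumption has to exclude, we take $a$ constant and provide no labels. Then (1) is an equation for the single operator $E=\Psi(a,\cdot)$. Throughout, $d\ge2$, and $\|\cdot\|$ is the supremum norm or the associated operator norm.

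**Definition 1.1 (Zero set).** Fix a sampling rate $\lambda\in(0,1)$. Let $\mathcal Z_d$ be the set of bounded linear operators $E:C(\partial\Omega)\to C(\Omega)$ between real function spaces such that

1. $(Eg)|_{\partial\Omega}=g$ for all $g$;
2. $E$ commutes with each reflection $x_j\mapsto1-x_j$;
3. $\mathcal T_{\lambda,b}Eg=E(\mathcal T_{\lambda,b}Eg|_{\partial\Omega})$ for all $g$ and all $b\in[0,1-\lambda]^d$.

By continuity, condition 3 says exactly that the expected loss vanishes when $b$ is uniform and $g$ is drawn from a distribution of full support.

**Our approach.** Repeated zooming extracts the Taylor polynomials of the outputs of $E$, and these determine a differential equation. The equation need not be elliptic or of second order. We then show that its Dirichlet problem is bounded in the supremum norm precisely when directions that oscillate at very different frequencies decouple. This decoupling forces the exchange axiom for matroids. We obtain the following results.

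- We classify $\mathcal Z_d$ in every dimension by weighted loopless matroids (Theorem 3.1). In particular, consistency at one sampling rate implies consistency at all rates.
- We show that exactly $d$ operators remain under the full symmetry group of the cube (Corollary 3.1).
- We determine the connected components of $\mathcal Z_d$. Each is homeomorphic to a Euclidean space, and distinct components are at distance at least one (Theorem 3.2).
- We construct every operator in $\mathcal Z_d$ by finitely many sine-transform layers (Algorithm 1).

## 2 Related Work

**Consistency as an axiom.** Stability under restriction to sub-domains is classical in axiomatic potential theory, where Bony [3] derived second-order equations from it. Caselles, Morel and Sbert [4] used it, with invariance and regularity axioms, to derive degenerate elliptic equations for image interpolation. These are the closest classification results we know. The latter allows nonlinear operators, but both assume a comparison principle, which the scale-consistency loss does not impose. In our setting, comparison selects a single component of $\mathcal Z_d$.

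**Transfinite interpolation.** The Coons patch [5] and Gordon's Boolean sums [6] interpolate boundary data without a comparison principle. That a Coons patch reproduces itself on sub-rectangles is the permanence principle of Farin and Hansford [7]. This known example corresponds below to the matroid with one basis. We have not found the general family, or its completeness, in the literature.

**Supremum-norm estimates.** The maximum theorems for elliptic equations of order $2r$ involve boundary derivatives up to order $r-1$ [8]. Our equations of order $2r$ take only boundary values. From de Leeuw and Mirkil [9] we borrow the idea of converting a supremum-norm inequality into a finite measure and then dilating its Fourier transform. Boman [10] related such inequalities for derivatives to the convex geometry of multi-indices.

**Weighted matroids.** The relations (2) below come from the Tutte group of Dress and Wenzel [12]. Brändén [13] proved that stable polynomials satisfy them, and their solution space was studied in [14]. Baker, Huh, Kummer and Lorscheid [15] identify that space with a thin Schubert cell over the degenerate triangular hyperfield. Our contribution is to show that the same relations characterize scale-consistent operators.

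## 3 Scale-Consistent Operators

### 3.1 Matroids and differential equations

A matroid $M$ on $[d]=\{1,\dots,d\}$ is a nonempty family of $r$-element sets, called bases, with the exchange property: for bases $B,B'$ and $j\in B\setminus B'$, some $l\in B'\setminus B$ makes $(B\setminus\{j\})\cup\{l\}$ a basis. The number $r$ is the rank, and subsets of bases are called independent. The matroid is loopless if every element lies in a basis. See [16] for the elementary facts we use. Write $t^B=\prod_{j\in B}t_j$ and $Jjl=J\cup\{j,l\}$.

**Definition 3.1 (Admissible polynomial).** A polynomial $P(t)=\sum_Bc_Bt^B$ is admissible if $B$ runs over the bases of a loopless matroid, all $c_B$ are positive, and

$$c_{Jjl}\,c_{Jj'l'}=c_{Jjl'}\,c_{Jj'l}\tag{2}$$

whenever these four sets are bases and $Jjj'$ is not. Here $j,j',l,l'$ are distinct elements outside $J$.

Every loopless matroid has admissible weights, for example $c_B=1$. We associate with $P$ the problem

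$$P(\partial_1^2,\dots,\partial_d^2)\,u=0\ \text{ in }(0,1)^d,\qquad u=g\ \text{ on }\partial\Omega,\tag{3}$$

where the equation holds in the sense of distributions.

### 3.2 Main results

**Theorem 3.1 (Classification).**

(a) If $P$ is admissible, then (3) has a unique solution $E_Pg\in C(\Omega)$ for each $g\in C(\partial\Omega)$. The operator $E_P$ belongs to $\mathcal Z_d$ for every sampling rate.

(b) Every $E\in\mathcal Z_d$ equals $E_P$ for an admissible $P$, which is unique up to a positive factor.

Appendix A proves (a), and Appendix B proves (b). Each $E_P$ gives a solution $\Psi(a,g)=E_Pg$ of (1) for all coefficients $a$. Thus sampling variable coefficients in the self-supervised loss eliminates none of these operators.

**Corollary 3.1 (Full symmetry).** Exactly $d$ operators in $\mathcal Z_d$ commute with all symmetries of the cube. They are $E_{e_1},\dots,E_{e_d}$, where $e_r=\sum_{|B|=r}t^B$.

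*Proof.* By uniqueness of $P$, the operator $E_P$ commutes with a permutation exactly when that permutation multiplies $P$ by a constant. Evaluating at $(1,\dots,1)$ shows that the constant is one. A symmetric admissible polynomial is a multiple of some $e_r$, and each $e_r$ is admissible. ∎

The classification can also be stated as a well-posedness result.

**Corollary 3.2 (Dirichlet problems on the cube).** Let $p$ be a nonzero real homogeneous polynomial that is even or odd in each variable. The problem $p(\partial)u=0$, $u|_{\partial\Omega}=g$ is uniquely solvable in $C(\Omega)$ for every continuous $g$ if and only if $p(\xi)=\pm P(\xi_1^2,\dots,\xi_d^2)$ with $P$ admissible.

The relations (2) are linear in the numbers $\log c_B$. Let $V_M$ be their solution space, as in [14].

**Theorem 3.2 (Components of the zero set).** In the operator norm, the connected components of $\mathcal Z_d$ are the sets $\mathcal Z_M=\{E_P:P\text{ has matroid }M\}$, one for each loopless matroid on $[d]$. The component $\mathcal Z_M$ is homeomorphic to $V_M/\mathbb R\mathbf 1$. If $P$ and $P'$ have different matroids, then $\|E_P-E_{P'}\|\ge1$.

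The proof is in Appendix C. There are $2,6,27,185$ components for $d=2,3,4,5$. By Knuth's lower bound for simple matroids [17], there are $2^{2^{d-O(\log d)}}$ in general.

**Remark 3.1 (Nonlinear models).** Suppose that a nonlinear map $C(\partial\Omega)\to C(\Omega)$ satisfies conditions 1–3, sends $0$ to $0$, and is Fréchet differentiable there. By the chain rule, its derivative at $0$ is one of the operators $E_P$.

## 4 The Matroid Solution Operator

We build $E_P$ one face at a time.

### 4.1 Lifting data from a face

Let $F$ be a proper face of $\Omega$, with free coordinates $T\subsetneq[d]$. For $l\notin T$, let $z_l$ be whichever of $x_l$ and $1-x_l$ vanishes on $F$. Let $C_0(F)$ be the space of continuous functions on $F$ that vanish on its relative boundary. By Fejér's theorem, the finite sums

$$h=\sum_kh_ks_k,\qquad s_k(x_T)=\prod_{l\in T}\sin(\pi k_lx_l),\qquad k_l\in\{1,2,\dots\},$$

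are dense in $C_0(F)$. For a vertex, $h$ is a number.

**If $T$ contains no basis,** set $K_Fh=h(x_T)\prod_{l\notin T}(1-z_l)$.

**If $T$ contains a basis,** fix $j\notin T$. Setting $t_l=0$ outside $T\cup\{j\}$ gives an admissible polynomial $A(t_T)+t_jD(t_T)$ in the remaining variables. Both $A$ and $D$ are nonzero, because each element of $T\cup\{j\}$ extends to a basis within that set. With $\xi^2=(\xi_l^2)_{l\in T}$ and all $\xi_l\neq0$, define

$$\mu(\xi)=\sqrt{\frac{A(\xi^2)}{D(\xi^2)}},\qquad m_z(\xi)=\frac{\sinh((1-z)\mu(\xi))}{\sinh\mu(\xi)},\tag{4}$$

$$K_Fh=\prod_{l\notin T\cup\{j\}}(1-z_l)\ \sum_kh_k\,m_{z_j}(\pi k)\,s_k(x_T).$$

In both cases $K_Fh$ is an entire function solving the equation in (3). Indeed, any term that differentiates an affine factor twice vanishes. In the second case, the remaining terms cancel because $A(-\xi^2)+\mu(\xi)^2D(-\xi^2)=0$.

The function $K_Fh$ equals $h$ on $F$ and vanishes on every other face of the same dimension. On such a face, either a coordinate in $T$ equals $0$ or $1$, or some $z_l$ equals $1$.

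**Proposition 4.1 (Bounded lifts).** If $P$ is admissible, each $K_F$ extends to a bounded operator $C_0(F)\to C(\Omega)$. For a fixed matroid, it depends continuously on the weights in the operator norm.

This is the main estimate. We prove it in Appendix A.

### 4.2 Main algorithm

> **Algorithm 1: Matroid solver**
>
> 1. **input:** an admissible polynomial $P$ and boundary data $g$.
> 2. set $u=0$.
> 3. for $n=0,\dots,d-1$, replace $u$ by $u+\sum_{\dim F=n}K_F\big((g-u)|_F\big)$.
> 4. **output:** $E_Pg=u$.

By induction, $u=g$ on all $n$-dimensional faces after step $n$. Hence the residuals at the next step lie in the spaces $C_0(F)$, and the output equals $g$ on $\partial\Omega$.

## 5 Examples

**Two dimensions.** The zero set consists of the solvers of $c_1u_{xx}+c_2u_{yy}=0$ and one isolated point. That point is the Coons patch, which solves $u_{xxyy}=0$.

**Three dimensions.** Table 1 lists the three fully symmetric operators. They propagate the same boundary data at very different rates.

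*Table 1: Decay rate $\mu$ of the boundary mode $\sin(\pi kx)\sin(\pi ly)$ in the $z$ direction.*

| $P$ | Equation | $\mu$ |
|---|---|---|
| $e_1$ | $u_{xx}+u_{yy}+u_{zz}=0$ | $\pi\sqrt{k^2+l^2}$ |
| $e_2$ | $u_{xxyy}+u_{xxzz}+u_{yyzz}=0$ | $\pi kl/\sqrt{k^2+l^2}$ |
| $e_3$ | $u_{xxyyzz}=0$ | $0$ |

**Four dimensions.** Both conditions in Definition 3.1 first become restrictive here. The polynomial $t_1t_2+t_3t_4$ violates basis exchange. The polynomial $(t_1+t_2)(t_3+t_4)+\varepsilon t_1t_3$ violates (2) for every $\varepsilon>0$. Neither defines a well-posed problem in $C(\Omega)$. Adding any positive multiple of $t_1t_2+t_3t_4$ to the second restores well-posedness.

**Graphs.** Every connected loopless multigraph with $d$ edges gives a scale-consistent operator through its spanning-tree polynomial. Parallel edges give the Laplacian, a tree gives Coons interpolation, and a triangle gives the middle row of Table 1.

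**The maximum principle.** Rank-one operators preserve positivity. For rank at least two, let $x_*$ be the center of $\Omega$. The function $|x-x_*|^2-\tfrac14$ solves the equation, is nonnegative on $\partial\Omega$, and is negative at $x_*$. Thus positivity excludes exactly the components that do not contain the Laplace solver.

## 6 Conclusion

Among linear, reflection-equivariant extension operators, zero scale-consistency loss forces a differential equation. The possible equations range over all loopless matroids. Imposing the full symmetry of the cube leaves $d$ of them, and a positivity constraint then leaves only the Laplace equation.

**Limitations and future work.** The classification concerns exact zeros of the loss, continuous data, and a constant medium. For nonlinear models it describes only the linearization. We do not claim that gradient-based training reaches the spurious operators. Removing reflection symmetry remains open, as does the classification of families with a scale parameter such as the Helmholtz wavenumber.

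## References

[1] Z. Li, S. Lanthaler, C. Deng, M. Chen, Y. Wang, K. Azizzadenesheli, A. Anandkumar. Scale-consistent learning for partial differential equations. arXiv:2507.18813, 2025.

[2] N. Kovachki et al. Neural operator: learning maps between function spaces with applications to PDEs. *J. Mach. Learn. Res.* 24, 2023.

[3] J.-M. Bony. Détermination des axiomatiques de théorie du potentiel dont les fonctions harmoniques sont différentiables. *Ann. Inst. Fourier* 17, 1967.

[4] V. Caselles, J.-M. Morel, C. Sbert. An axiomatic approach to image interpolation. *IEEE Trans. Image Process.* 7, 1998.

[5] S. A. Coons. Surfaces for computer-aided design of space forms. MIT report MAC-TR-41, 1967.

[6] W. J. Gordon. Blending-function methods of bivariate and multivariate interpolation and approximation. *SIAM J. Numer. Anal.* 8, 1971.

[7] G. Farin, D. Hansford. Discrete Coons patches. *Comput. Aided Geom. Design* 16, 1999.

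[8] S. Agmon. Maximum theorems for solutions of higher order elliptic equations. *Bull. Amer. Math. Soc.* 66, 1960.

[9] K. de Leeuw, H. Mirkil. A priori estimates for differential operators in $L_\infty$ norm. *Illinois J. Math.* 8, 1964.

[10] J. Boman. Supremum norm estimates for partial derivatives of functions of several real variables. *Illinois J. Math.* 16, 1972.

[11] I. M. Gelfand, R. M. Goresky, R. D. MacPherson, V. V. Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. *Adv. Math.* 63, 1987.

[12] A. Dress, W. Wenzel. Geometric algebra for combinatorial geometries. *Adv. Math.* 77, 1989.

[13] P. Brändén. Polynomials with the half-plane property and matroid theory. *Adv. Math.* 216, 2007.

[14] P. Brändén, R. S. González D'León. On the half-plane property and the Tutte group of a matroid. arXiv:0906.1071, 2009.

[15] M. Baker, J. Huh, M. Kummer, O. Lorscheid. Lorentzian polynomials and matroids over triangular hyperfields, Part 1: Topological aspects. arXiv:2508.02907, 2025.

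[16] J. Oxley. *Matroid Theory.* Second edition, Oxford University Press, 2011.

[17] D. E. Knuth. The asymptotic number of geometries. *J. Combin. Theory Ser. A* 16, 1974.

## A Proof of Theorem 3.1(a)

### A.1 Admissible polynomials decouple distant scales

**Lemma A.1.** Let $P$ be admissible in at most $d$ variables, and put $\Phi(y)=\log P(e^{y_1},e^{y_2},\dots)$. Then

$$|\partial_j\partial_l\Phi(y)|\le Ce^{-|y_j-y_l|/d},$$

where $C$ depends only on $d$ and $\max c_B/\min c_B$.

*Proof.* Draw a basis $B$ with probability proportional to $c_B\exp(\sum_{n\in B}y_n)$. Then $\partial_j\partial_l\Phi$ is the covariance of the indicators of $j\in B$ and $l\in B$. We may assume $\gamma:=|y_j-y_l|/d>0$. Sorting the coordinates of $y$ gives a set $S$ that contains exactly one of $j,l$ and satisfies $\min_Sy-\max_{S^c}y\ge\gamma$. Let $G$ be the event that $|B\cap S|$ is as large as possible.

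Suppose $B\notin G$. We can add an element of $S$ to $B\cap S$ while keeping it independent, and then extend to a basis using elements of $B$. This exchanges one element outside $S$ for one inside $S$. The new basis is more probable by a factor at least $e^\gamma/C$. Hence $\Pr(G^c)\le Ce^{-\gamma}$.

The bases in $G$ are exactly the unions $X\cup Y$, with $X$ a basis of the restriction $M|S$ and $Y$ a basis of the contraction $M/S$. Suppose $X,X'$ differ by one exchange, and so do $Y,Y'$. The set $X\cup X'\cup(Y\cap Y')$ has too many elements in $S$ to be a basis. Therefore (2) gives

$$c_{X\cup Y}\,c_{X'\cup Y'}=c_{X\cup Y'}\,c_{X'\cup Y}.$$

Any two bases of a matroid are joined by single exchanges, so the matrix $(c_{X\cup Y})$ has rank one. Thus $B\cap S$ and $B\setminus S$ are independent conditionally on $G$. Conditioning changes each probability by at most $\Pr(G^c)$, so the covariance is at most $3\Pr(G^c)$ in absolute value. ∎

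### A.2 A criterion for finite measures

Write $\mathbb R_*=\mathbb R\setminus\{0\}$ and $\hat\nu(\xi)=\int e^{ix\cdot\xi}d\nu(x)$. If $m=\hat\nu$ on $\mathbb R_*^n$ for a finite complex measure $\nu$, let $\|m\|_{\mathcal M}$ be the total variation of $\nu$. This norm is unchanged by dilating individual coordinates and is multiplicative under tensor products. The next lemma uses a standard dyadic decomposition.

**Lemma A.2.** Let $0<\varepsilon\le1$. Suppose $H\in C^\infty(\mathbb R^n)$ satisfies $|\partial^\alpha H|\le C_\alpha$ for all $\alpha$, and $|\partial_lH(y)|\le C_*e^{-\varepsilon|y_l|}$ for all $l$. Then

$$\big\|H(\log\xi_1^2,\dots,\log\xi_n^2)\big\|_{\mathcal M}\le C\|H\|^{1/4},$$

where $C$ depends only on $n$, $\varepsilon$ and the given constants.

*Proof.* We use induction on $n$. The case $n=0$ is immediate. Put $\delta=\|H\|$.

The limits $H_l^\pm=\lim_{y_l\to\pm\infty}H$ exist uniformly in the other variables, so iterated limits commute. By Arzelà–Ascoli, these limits satisfy the same hypotheses in fewer variables. Set $\theta(s)=\exp(-e^s)$ and

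$$\Pi_lH=\theta(y_l)H_l^-+(1-\theta(y_l))H_l^+,\qquad N=\prod_{l=1}^n(1-\Pi_l)H.$$

The $\Pi_l$ commute. Each acts only on $y_l$ and is a contraction in the supremum norm.

The difference $H-N$ is a finite signed sum of products. Each product consists of factors $\theta(y_l)$ or $1-\theta(y_l)$ in at least one variable, and an iterated limit of $H$ in the remaining variables. Since $\theta(\log\xi^2)=e^{-\xi^2}$ is the transform of a probability measure, induction bounds the contribution of $H-N$.

Integrating the bound on $\partial_lH$ gives $|(1-\Pi_l)H|\le Ce^{-\varepsilon|y_l|}$. The other factors preserve this bound up to a constant. Hence

$$|N(y)|\le C\min(\delta,e^{-\varepsilon|y|_\infty})\le C\delta^{1/2}e^{-\varepsilon|y|_\infty/2}.$$

All derivatives of $N$ are bounded. Take $\chi\in C_c^\infty(\mathbb R^n)$ with $\sum_{q\in\mathbb Z^n}\chi(y-q)=1$, and put $N_q=\chi(\cdot-q)N$. The interpolation inequality for derivatives gives

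$$\|N_q\|_{C^{n+1}}\le C\|N_q\|^{1/2}\|N_q\|_{C^{2n+2}}^{1/2}\le C\delta^{1/4}e^{-\varepsilon|q|_\infty/4}.$$

After the dilations $\xi_l\mapsto e^{q_l/2}\xi_l$, the function $N_q(\log\xi_1^2,\dots,\log\xi_n^2)$ is supported in a fixed compact subset of $\mathbb R_*^n$. It obeys the same $C^{n+1}$ bound, up to a constant. Its inverse Fourier transform is therefore at most this bound times $C(1+|x|)^{-n-1}$. Integrating in $x$ and summing over $q$ completes the proof. ∎

### A.3 Proof of Proposition 4.1

Only the case where $T$ contains a basis needs proof. Put $\psi(y)=\log A(e^y)-\log D(e^y)$, so that $\mu=e^{\psi/2}$ at $y_l=\log\xi_l^2$. Every derivative of $\psi$ of positive order is bounded, being a difference of cumulants of indicator variables.

For $\Phi=\log(A(e^y)+e^{y_j}D(e^y))$ we have $\partial_j\Phi=(1+e^{\psi-y_j})^{-1}$. At the point $y_j=\psi(y)$, this gives $\partial_l\partial_j\Phi=-\tfrac14\partial_l\psi$. By Lemma A.1,

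$$|\partial_l\psi(y)|\le Ce^{-|y_l-\psi(y)|/d}.\tag{5}$$

For $z\in[0,1]$, let $f_z(s)=e^{-s}\sinh(zs)/\sinh s$. Expanding the hyperbolic sines shows that

$$m_z=e^{-z\mu}-f_z(\mu).\tag{6}$$

The quotient $\sinh(zs)/\sinh s$ is holomorphic and bounded on $|\operatorname{Im}s|\le1$, uniformly in $z$. Cauchy's estimates give $|f_z^{(n)}(s)|\le C_ne^{-s}$ for $s\ge0$. Thus $\sigma\mapsto f_z(e^{\sigma/2})$ has bounded derivatives of all orders, and its first derivative is $O(e^{-|\sigma|/2})$.

It follows that $H_z=f_z(e^{\psi/2})$ has bounded derivatives of all orders. By (5) and $d\ge2$,

$$|\partial_lH_z|\le Ce^{-|\psi|/2}\,e^{-|y_l-\psi|/d}\le Ce^{-|y_l|/d}.$$

Lemma A.2 now bounds $\|f_z(\mu)\|_{\mathcal M}$ uniformly in $z$. Since $\mu$ is homogeneous of degree one, $e^{-z\mu(\xi)}=f_1(\mu(z\xi))$ has the same norm for all $z>0$. Also $m_0=1$. Hence $m_z=\hat\nu_z$ for measures $\nu_z$ of uniformly bounded total variation.

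A sine polynomial $h$ has the same supremum on $\mathbb R^T$ as on $F$. Since $m_z$ is even in each coordinate, $\sum_kh_km_z(\pi k)s_k=\nu_z*h$. Therefore $\|K_Fh\|\le C\|h\|$.

Finally, let admissible weights $c'$ converge to $c$ on a fixed matroid. The corresponding functions $\psi$, and hence $H_z$, converge uniformly in $y$ and $z$. All constants above stay bounded. Applying Lemma A.2 to the differences shows that the lifts converge in norm. ∎

### A.4 Existence and uniqueness

By Proposition 4.1, Algorithm 1 defines a bounded linear operator. Each output is a uniform limit of entire solutions, so it solves (3).

For uniqueness, let $L_ju=(1-x_j)u|_{x_j=0}+x_ju|_{x_j=1}$, and let $s_k$ be a product of sines in all $d$ variables. For smooth $u$, two integrations by parts give

$$\int_\Omega s_k\,\partial_j^2u=-\pi^2k_j^2\int_\Omega s_k\,(1-L_j)u.$$

Every smooth solution therefore satisfies

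$$\sum_Bc_B\Big(\prod_{j\in B}k_j^2\Big)\int_\Omega s_k\prod_{j\in B}(1-L_j)u=0.$$

A continuous solution is the uniform limit of the smooth solutions $\int\eta_\varepsilon(b)\,\mathcal T_{1-\varepsilon,b}u\,db$, where $\eta_\varepsilon\in C_c^\infty((0,\varepsilon)^d)$ is a probability density. So it satisfies the same identity. If $u|_{\partial\Omega}=0$, then every $L_ju$ vanishes and $P(k^2)\int_\Omega s_ku=0$ for all $k$. Thus $u=0$.

The equation is invariant under reflections, translations and dilations. Uniqueness gives conditions 2 and 3 of Definition 1.1 for every $\lambda$. ∎

## B Proof of Theorem 3.1(b)

Fix $E\in\mathcal Z_d$. Its range $\mathcal U=\{u:u=E(u|_{\partial\Omega})\}$ is a closed subspace of $C(\Omega)$. Iterating condition 3 shows that $\mathcal U$ is invariant under $\mathcal T_{\rho,b}$ for every $\rho\in\{\lambda,\lambda^2,\dots\}$ and $b\in[0,1-\rho]^d$.

### B.1 Consistency produces a differential equation

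Let $W$ be the space of polynomials in $\mathcal U$. Suppose $v\in\mathcal U$ is smooth and $x_0\in[0,1)^d$. Then each homogeneous Taylor term $v_n$ of $v(x_0+\cdot)$ lies in $W$. This follows by induction from the uniform convergence

$$\rho^{-n}\Big(\mathcal T_{\rho,x_0}v-\sum_{n'<n}\rho^{n'}v_{n'}\Big)\longrightarrow v_n\qquad(\rho\to0).$$

In particular, $W$ is graded and closed under translation by $x_0$. Taking difference quotients shows that it is closed under differentiation.

Therefore $I=\{q\in\mathbb R[\xi]:q(\partial)W=0\}$ is a homogeneous ideal. In degree $n$, the spaces $I_n$ and $W_n$ are each other's annihilators under the perfect pairing $\langle q,v\rangle=q(\partial)v(0)$. Indeed, a homogeneous $q$ of degree $n$ that is orthogonal to $W_n$ is orthogonal to every $\partial^\alpha v$ with $v\in W$, so $q(\partial)v=0$.

**Every $u\in\mathcal U$ satisfies $q(\partial)u=0$ for all $q\in I$.** For $\eta\in C_c^\infty((0,1-\lambda)^d)$, the function $v=\int\eta(b)\,\mathcal T_{\lambda,b}u\,db$ is smooth and lies in $\mathcal U$. For $q\in I_n$, we get $q(\partial)v(x_0)=\langle q,v_n\rangle=0$. Since $\eta$ is arbitrary, $q(\partial)u=0$ in distributions on $\lambda x_0+(0,1-\lambda)^d$. These sets cover the open cube.

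The ideal $I$ is nonzero. Otherwise $W$ would contain all polynomials and $\mathcal U$ would equal $C(\Omega)$, although elements of $\mathcal U$ are determined by their traces. Let $p$ be the greatest common divisor of $I$, which is homogeneous. By reflection symmetry, $I$ is invariant under each sign change $\xi_j\mapsto-\xi_j$. So $p$ is even or odd in each variable.

**Every real entire solution of $p(\partial)u=0$ lies in $\mathcal U$.** Its homogeneous Taylor terms are annihilated by $p(\partial)$, and hence by $I$. So they lie in $W$, and the Taylor series converges uniformly on $\Omega$.

Translating, dilating and taking real and imaginary parts, we obtain a constant $C$ such that

$$\sup_Q|u|\le C\sup_{\partial Q}|u|\tag{7}$$

for every axis-parallel cube $Q$ and every complex entire solution of $p(\partial)u=0$.

### B.2 The equation has order two in each direction

We treat the last coordinate and write $\xi=(\xi',\xi_d)$. The other coordinates are identical.

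Suppose $\deg_{\xi_d}p\le1$. The elements of $I/p$ have no common factor. By Gauss's lemma and Bézout's identity in $\mathbb R(\xi')[\xi_d]$, the ideal $I/p$ contains a nonzero polynomial in $\xi'$. By parity, $p$ has the form $p_0(\xi')$ or $\xi_dp_0(\xi')$. In either case, $\xi_dq(\xi')\in I$ for some $q\ne0$.

Take a nonzero $\phi\in C_c^\infty((0,1)^{d-1})$ and put $h=q(-\partial')\phi$. Taking Fourier transforms shows that $h\ne0$. For every $u\in\mathcal U$, the integral $\int u(x',x_d)h(x')\,dx'$ is constant on $0\le x_d\le1$. This is impossible for the boundary datum that equals $h$ on the top facet and zero elsewhere.

Suppose next that $\deg_{\xi_d}p\ge3$. Choose a vector $k$ of positive integers such that the leading coefficient of $p(i\pi k,\cdot)$ is nonzero. The ordinary differential equation $p(i\pi k,\partial_d)v=0$ has order at least three. So it has a nonzero solution with $v(0)=v(1)=0$. By parity, $s_k(x')v(x_d)$ is an entire solution of $p(\partial)u=0$. It vanishes on $\partial\Omega$, contradicting (7).

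Thus $p$ has degree two in every variable, and parity gives $p(\xi)=P(\xi^2)$. Here $P=\sum_Bc_Bt^B$ is homogeneous, multiaffine, and involves every variable.

The polynomial $P$ has no zero in the open positive orthant. Otherwise there is a vector $\xi$ with positive entries such that $u_n=\prod_j\sin(n\xi_jx_j)$ is a solution for every $n$. By Dirichlet's simultaneous approximation theorem, all $\sin(n\xi_j)$ tend to zero along some sequence $n\to\infty$. Along it, $\sup_{\partial\Omega}|u_n|\to0$ while $\|u_n\|=1$ eventually. This contradicts (7).

After changing sign, $P>0$ on the open orthant. Evaluating at the indicator vector $\mathbf 1_B$ gives $c_B\ge0$.

### B.3 Boundedness forces decoupling

For $w\in\mathbb R^d$, let $P_w$ be the sum of those nonzero terms $c_Bt^B$ that maximize $w\cdot\mathbf 1_B$.

**Lemma B.1.** If $w_j\ne w_l$, then $\partial_{t_j}\partial_{t_l}\log P_w=0$ on the open positive orthant.

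*Proof.* By homogeneity we may assume $w_j=0$. Write $P=A+t_jD$ and $P_w=\tilde A+t_j\tilde D$. Then $\partial_{t_j}\log P_w=\tilde D/(\tilde A+t_j\tilde D)$. The claim is clear if $\tilde A$ or $\tilde D$ is zero. Assume that neither is. We must show that $\tilde A/\tilde D$ is independent of $t_l$.

Define $\mu$ from $A,D$ as in (4), and define $\tilde\mu$ likewise from $\tilde A,\tilde D$. Let $x'$ denote the coordinates other than $x_j$. For $\phi\in C_c^\infty(\mathbb R_*^{d-1})$, the function

$$u(x',x_j)=\int e^{ix'\cdot\xi-x_j\mu(\xi)}\phi(\xi)\,d\xi$$

is an entire solution. It tends to zero at infinity in $\{x_j\ge0\}$, by the Riemann–Lebesgue lemma and the positivity of $\mu$. Apply (7) to $[-R,R]^{d-1}\times[0,2R]$ and let $R\to\infty$. This gives $|u(0,1)|\le C\sup_{x'}|u(x',0)|$.

By the Hahn–Banach and Riesz theorems, there is a finite measure $\nu$ with $u(0,1)=\int u(x',0)\,d\nu$ for all $\phi$. Equivalently, $e^{-\mu}=\hat\nu$ on $\mathbb R_*^{d-1}$.

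Write $R^w\xi=(R^{w_n}\xi_n)_{n\ne j}$. Fubini's theorem gives

$$\int e^{-\mu(R^w\xi)}\,\partial_l\phi(\xi)\,d\xi=-i\int R^{w_l}x_l\,\hat\phi(R^wx')\,d\nu(x').$$

As $R\to\infty$, we have $\mu(R^w\xi)\to\tilde\mu(\xi)$, so the left side tends to $\int e^{-\tilde\mu}\partial_l\phi$. The integrand on the right is uniformly bounded, since $\hat\phi$ is a Schwartz function. It tends to zero pointwise. This is immediate if $x_l=0$ or $w_l<0$, and follows from the decay of $\hat\phi$ otherwise. By dominated convergence, $\partial_le^{-\tilde\mu}=0$ on $\mathbb R_*^{d-1}$. ∎

### B.4 Decoupling forces admissibility

We use the theorem of Gelfand, Goresky, MacPherson and Serganova [11]. It states that a nonempty family of $r$-sets is the set of bases of a matroid if and only if $|B\triangle B'|=2$ for every edge $[\mathbf 1_B,\mathbf 1_{B'}]$ of the convex hull of its indicator vectors.

Consider such an edge for the family $\{B:c_B>0\}$, and choose $j\in B\setminus B'$ and $l\in B'\setminus B$. The vectors $w$ with $P_w=c_Bt^B+c_{B'}t^{B'}$ form a nonempty open subset of the hyperplane $(\mathbf 1_B-\mathbf 1_{B'})^\perp$. For these $w$,

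$$\partial_{t_j}\partial_{t_l}\log P_w=-\frac{\partial_{t_j}P_w\ \partial_{t_l}P_w}{P_w^2}\ne0.$$

Lemma B.1 gives $w_j=w_l$ on this open subset, and hence on the whole hyperplane. So $B\triangle B'=\{j,l\}$. The family is therefore a matroid. It is loopless because $P$ involves every variable.

In the situation of (2), let $w$ equal $2$ on $J$, $1$ on $\{j,j'\}$, $0$ on $\{l,l'\}$, and $-1$ elsewhere. Since $Jjj'$ is not a basis, $P_w$ consists of exactly the four terms appearing in (2). Lemma B.1 gives

$$0=P_w^2\,\partial_{t_j}\partial_{t_l}\log P_w=(c_{Jjl}c_{Jj'l'}-c_{Jjl'}c_{Jj'l})\,(t^J)^2\,t_{j'}t_{l'}.$$

Thus $P$ is admissible.

By Section A.4, $E_Pg$ is a uniform limit of real entire solutions. By Section B.1, it lies in $\mathcal U$. Its trace is $g$, so $Eg=E_Pg$.

For uniqueness, suppose that $\mathcal U$ is the space of all continuous solutions of one homogeneous equation $p_1(\partial)u=0$. Then $W_n$ is the annihilator of the degree-$n$ multiples of $p_1$. Consequently,

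$$I=(p_1).\tag{8}$$

So $E_P$ determines $P$ up to a scalar. This proves Theorem 3.1(b). ∎

*Proof of Corollary 3.2.* Sufficiency is Theorem 3.1(a). Conversely, the continuous solutions form a closed subspace of $C(\Omega)$. Unique solvability and the bounded inverse theorem therefore give a bounded solution operator. It lies in $\mathcal Z_d$ by invariance of the equation. By (8), the greatest common divisor in Section B.1 is the given polynomial $p$, and Sections B.2–B.4 show that it has the stated form. ∎

## C Proof of Theorem 3.2

**One matroid.** Normalize admissible polynomials by $\sum_Bc_B=1$. Those with matroid $M$ form a space homeomorphic to $V_M/\mathbb R\mathbf 1$. The map $P\mapsto E_P$ is a bijection from this space onto $\mathcal Z_M$. It is continuous by Proposition 4.1 and Algorithm 1.

To see that the inverse is continuous, suppose $E_{P_n}\to E_P$ in $\mathcal Z_M$. Let $\bar P$ be any limit point of the bounded sequence $P_n$. Passing to the limit in distributions gives $\bar P(\partial_1^2,\dots,\partial_d^2)E_Pg=0$ for every $g$. By (8), $P(\xi^2)$ divides $\bar P(\xi^2)$. The degrees and normalizations agree, so $\bar P=P$.

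**Different matroids.** Let $P$ and $P'$ have different matroids. Take a set that is a basis of only one of them. Assign the values $2,4,\dots,2^d$ to $w_1,\dots,w_d$, with the largest values on that set. All subset sums are distinct. So the two matroids have unique bases $B$ and $B'$ of maximal weight, and $B\ne B'$. After possibly swapping $P$ and $P'$, choose $j\in B\setminus B'$.

For a large integer $N$, set $k_l=N^{w_l}$ for $l\ne j$, and $\tau=\pi N^{w_j}$. Let $g$ equal $s_k$ on the facet $x_j=0$ and zero on the rest of the boundary. Then $\|g\|=1$ and $E_Pg=m_{x_j}(\pi k)s_k$. Here $m_z$ is given by (4) for $P=A+t_jD$, with $\mu=0$ and $m_z=1-z$ if $A=0$. Since $\sinh(zs)\le z\sinh s$ for $s\geq0$, identity (6) gives

$$e^{-z\mu}-z\le m_z\le e^{-z\mu}.$$

Use primes for the corresponding quantities of $P'$, and evaluate $\mu$ and $\mu'$ at $\pi k$. At the point $t_l=\pi^2N^{2w_l}$, $l\in[d]$, the maximal monomials dominate as $N\to\infty$. Hence

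$$\frac{\tau^2}{\tau^2+\mu^2}=\frac{t_j\partial_{t_j}P}{P}\to1,\qquad\frac{\tau^2}{\tau^2+\mu'^2}=\frac{t_j\partial_{t_j}P'}{P'}\to0.$$

Thus $\mu/\tau\to0$ and $\mu'/\tau\to\infty$. At $z=1/\tau$, we get $m_z\to1$ and $m_z'\to0$. Since $\sup|s_k|=1$, it follows that $\|E_P-E_{P'}\|\ge1$.

The sets $\mathcal Z_M$ are therefore connected and mutually separated. By Theorem 3.1 they cover $\mathcal Z_d$, so they are its connected components. ∎
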